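\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ht}{\widetilde{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\normalsize\bfseries MINIMAX ESTIMATION OF THE LONG--MEMORY OPERATOR\\ OF A FUNCTIONAL TIME SERIES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The long--memory operator of a functional time series is recovered from a Lyapunov equation whose coefficients are two integrals of the spectral density operator. The resulting estimators require no parametric family, no known eigenbasis and no Gaussianity. When the short--memory filter is known, strong consistency follows from ergodicity. Under a fourth--moment condition and a condition weaker than commutativity, the minimax risk in a weighted Hilbert--Schmidt norm is of exact order $\sum_j\lambda_j\min(1,j/T)$, where the $\lambda_j$ are the eigenvalues of the unknown scale operator. This order is attained without tuning parameters. When the short--memory factor is unknown and slowly varying, a closed--form estimator is consistent and satisfies a finite--sample error bound. The weighted integrated periodogram operator is also proved to converge almost surely in trace norm, for the largest possible range of power weights.
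\end{abstract}

\section{Introduction}

A scalar stationary sequence with Long Range Dependence (LRD) typically has a spectral density of order $|\omega|^{-\alpha}$ at the origin, with $0<\alpha<1$. For a sequence of curves, persistence may differ from one direction of the function space to another. The exponent then becomes a self--adjoint operator $\A$, the long--memory operator. This paper concerns its estimation from $T$ consecutive curves.

Limit theorems for linear processes with operator--valued memory are given in \cite{CR14}; \cite{Duker18}; \cite{DZ25}. Statistical work in the time domain has concentrated on finitely many features of $\A$, such as the largest exponent and the subspace carrying it (see \cite{LRS20}; \cite{SS22}). For vector--valued data, wavelet methods estimate the eigenvalues of a Hurst matrix, and also its eigenvectors under suitable mixing models (see \cite{AD18}; \cite{ADL19}; \cite{ABDW22}).

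The operator itself is estimated by Ruiz--Medina \cite{RM22}, in the model $\F_\omega=\mathcal{M}_\omega|\omega|^{-\A_\theta}$ for the spectral density operator. There, $\theta$ ranges over a compact subset of $\mathbb{R}^p$, the factor $\mathcal{M}_\omega$ is known, and all operators share a known spectral family. Theorem 2 of that paper assumes Gaussian data and a weight $|\omega|^\beta$ with $\beta>1$, and has two conclusions. A weighted integral of the periodogram operator converges in mean in the Hilbert--Schmidt norm, and a minimum contrast estimator of $\theta$ converges in probability. A version on manifolds, with exponents below $1/2$, appears in \cite{OR24}, and a related test in \cite{RC24}. Durand and Roueff \cite{DR22} work under ergodicity. They prove almost sure trace--norm convergence of sample autocovariances, study parametric spectral contrasts, and consistently estimate the best predictor of fractionally integrated ARMA processes. To our knowledge, no rate of convergence has been obtained for $\A$ in infinite dimension, and $\A$ has not been estimated as an unrestricted operator.

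We strengthen both conclusions of \cite[Theorem 2]{RM22}. Write $\|\A\|\le a<1$.
\begin{itemize}
\item[(a)] For ergodic data, the weighted periodogram converges in trace norm, in mean and almost surely, for every $\beta>a-1$. This range is sharp (Theorem \ref{th1}).
\item[(b)] With a known short--memory filter, ergodicity suffices for strongly consistent estimation of $\A$ among \emph{all} operators $0\le B\le I$. The scale operator $\Sigma$ is unknown and need not commute with $\A$ (Theorem \ref{th2}).
\item[(c)] Under two further conditions, the same estimator satisfies
\begin{equation}\label{rT}
E\|(\widehat\A_T-\A)\Sigma^{1/2}\|_2^2\le C r_T,\qquad r_T=\sum_{j}\lambda_j\min(1,j/T),
\end{equation}
where $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of $\Sigma$. Smooth parametric families are estimated at rate $T^{-1/2}$ (Theorem \ref{th3}). For every $\Sigma$ and $T$, the bound (\ref{rT}) is minimax up to a constant, even for Gaussian data with $\Sigma$ known (Theorem \ref{th4}).
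\item[(d)] Consistent estimation remains possible when the slowly varying factor is unknown as well (Theorem \ref{th5}).
\end{itemize}

Our estimators differ from that of \cite{RM22}, for a reason given in Remark \ref{remcontrast}. They come from an integration by parts in frequency, which produces an equation linear in $\A$. This device is borrowed from score matching \cite{Hyv05}, where it also leads to Lyapunov equations \cite{FL15}. The equation identifies $\A$ as a symmetric logarithmic derivative in the sense of \cite{Hel67}. The treatment of bounded weights in Theorem \ref{th1} follows \cite{Han73} and \cite{DR22}, and the lower bounds use the methods of Assouad and Fano (see \cite{Tsy09}).

Section \ref{sec2} fixes the notation. Section \ref{sec3} contains the assumptions, the Lyapunov equation and two examples. The periodogram operator is studied in Section \ref{sec4}, and the estimators in Section \ref{sec5}. Section \ref{sec6} discusses what remains open.

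\section{Preliminaries}\label{sec2}

Let $H$ be a real separable Hilbert space and $\Ht$ its complexification, with inner product linear in the first argument. An operator on $\Ht$ is \emph{real} if it maps $H$ into $H$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms, and $u\otimes v=\ip{\cdot}{v}u$. Inequalities between self--adjoint operators refer to their quadratic forms. Measurability (in Bochner's sense) and continuity of operator--valued functions of frequency refer to the operator norm.

Throughout, $\{X_t,\ t\in\mathbb{Z}\}$ is a centred, strictly stationary sequence in $H$ with $E\|X_0\|^2<\infty$. It has a spectral density operator $\F_\omega\ge0$, so that
\[
\R_t=E[X_t\otimes X_0]=\int_{-\pi}^{\pi}e^{i\omega t}\F_\omega\,d\omega ,
\]
and $\F_{-\omega}$ is the complex conjugate of $\F_\omega$. The discrete Fourier transform and the periodogram operator are
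\[
\widetilde X_\omega=\frac1{\sqrt{2\pi T}}\sum_{t=1}^TX_te^{-i\omega t},\qquad
p_\omega=p^{(T)}_\omega=\widetilde X_\omega\otimes\widetilde X_\omega .
\]
Let $D_T(x)=\sum_{t=1}^Te^{-itx}$, and let $k_T=|D_T|^2/(2\pi T)$ be the Fej\'er kernel, which has integral one. Then
\begin{equation}\label{fejer}
Ep_\omega=\int_{-\pi}^\pi k_T(\omega-x)\F_x\,dx,\qquad |D_T(x)|\le\min(T,\pi/|x|)\quad(|x|\le\pi).
\end{equation}
The letters $C$ and $c$ denote positive constants which may change between occurrences.

\subsection{The Lyapunov equation}

The following fact is classical (see \cite[Section VII.2]{Bha97}).

\begin{lemma}\label{lyap}
Let $\Gamma$ and $N$ be bounded and self--adjoint, with $\Gamma\ge\tau I$ for some $\tau>0$. The only bounded solution $B$ of $B\Gamma+\Gamma B=2N$ is
\[
\Lambda_\Gamma(N)=2\int_0^\infty e^{-t\Gamma}Ne^{-t\Gamma}\,dt .
\]
The linear map $\Lambda_\Gamma$ preserves order, $\Lambda_\Gamma(\Gamma)=I$, and $\Lambda_\Gamma(I)=\Gamma^{-1}$.
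\end{lemma}

\begin{proof}
Integrating the derivative of $e^{-t\Gamma}Ne^{-t\Gamma}$ over $(0,\infty)$ gives existence. Doing the same with $e^{-t\Gamma}Be^{-t\Gamma}$ gives uniqueness. The other claims follow from the formula.
\end{proof}

\section{Spectral description of the long--memory operator}\label{sec3}

Fix $0<a<1$ and $K\ge1$. The unknown operators $\A$ and $\Sigma$ are real, $0\le\A\le aI$, and $\Sigma$ is positive, injective and of trace class. Let $(e_j)$ be an orthonormal basis of $H$ with $\Sigma e_j=\lambda_je_j$ and $\lambda_1\ge\lambda_2\ge\dots$. Put
\[
\Sigma_y=y^{-\A/2}\,\Sigma\, y^{-\A/2},\qquad y>0 .
\]
The first two assumptions are alternative models.

\medskip\noindent\textbf{Assumption I} (known short--memory filter). For $0<\omega\le\pi$,
\[
\F_\omega=L_\omega\Sigma_\omega L_\omega^*,
\]
where $L_\omega$ is known and measurable, and $L_\omega$ and $V_\omega=L_\omega^{-1}$ are uniformly bounded.

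\medskip\noindent\textbf{Assumption II} (unknown short--memory factor). For $0<\omega\le\pi$,
\[
\F_\omega=\omega^{-\A/2}\Sigma^{1/2}S_\omega\Sigma^{1/2}\omega^{-\A/2},
\]
where $S_\omega$ is unknown and measurable, $K^{-1}I\le S_\omega\le KI$, and $\|S_{y\omega}-S_\omega\|\to0$ as $\omega\to0$ for each $y\in[1,2]$. In this model we set $L_\omega=V_\omega=I$.

\medskip
The next two conditions are not used in Theorems \ref{th1} and \ref{th2}. They replace commutativity and Gaussianity, respectively.

\medskip\noindent\textbf{Assumption III}.
\begin{itemize}
\item[(i)] $\A\Sigma\A\le K\Sigma$, and $\Sigma_y\le K\max(1,y^{-a})\Sigma$ for all $y>0$.
\item[(ii)] $L_\omega\Sigma L^*_\omega\le K\Sigma$ for $0<\omega\le\pi$. For $y,z\in[1,2]$,
\[
V_y\Sigma V_y^*\le K\Sigma,\qquad (V_y-V_z)\Sigma(V_y-V_z)^*\le K|y-z|^2\Sigma .
\]
\end{itemize}

Part (i) holds with $K=1$ if $\A$ commutes with $\Sigma$, and for some $K$ whenever $\dim H<\infty$. Part (ii) holds for some $K$ if $L_\omega$ commutes with $\Sigma$ and is Lipschitz on $[1,2]$. It is automatic under Assumption II.

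\medskip\noindent\textbf{Assumption IV}. There is $\kappa<\infty$ such that, for all finite families $Y_i,Y_i'$ in the complex linear span of the variables $\ip{X_t}{u}$,
\[
\operatorname{Var}\Big(\sum_iY_i\overline{Y_i'}\Big)\le\kappa\sum_{i,j}E[Y_i\overline{Y_j}]\,E[\overline{Y'_i}Y'_j].
\]

This holds if every $\ip{X_t}{u}$ lies in the closed span of independent real variables $\zeta_n$ with mean zero, variance one and $E\zeta_n^4\le\mu$. Indeed, the sum on the left then has the form $\sum c_{nm}\zeta_n\zeta_m$, with variance
\[
\sum_{n<m}|c_{nm}+c_{mn}|^2+\sum_n|c_{nn}|^2(E\zeta_n^4-1),
\]
while the sum on the right equals $\sum|c_{nm}|^2$. Thus Gaussian sequences are covered with $\kappa=2$. So are linear processes whose independent innovations have independent scores of bounded kurtosis.

\begin{remark}\label{remsource}
Assumption IV(ii) of \cite{RM22} requires $mI\le\mathcal{M}_\omega\le MI$ with $m>0$. Since $\F_\omega$ has finite trace, this forces $\dim H<\infty$. The operator $\Sigma$ removes that restriction. The model of \cite[Theorem 2]{RM22} satisfies our Assumption I with $\Sigma=I$ and $L_\omega=\mathcal{M}_\omega^{1/2}$. It also satisfies our Assumptions II--IV with $\Sigma=I$ and $S_\omega=\mathcal{M}_\omega$. It is ergodic, being Gaussian with a spectral density.
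\end{remark}

Conjugating Assumption III(i) by $b^{-\A/2}$ gives, for all $b,y>0$,
\begin{equation}\label{scale}
\A\Sigma_b\A\le K\Sigma_b,\qquad \Sigma_{by}\le K\max(1,y^{-a})\Sigma_b .
\end{equation}
In particular, for $b\le1$ and $1\le y\le2$,
\begin{equation}\label{compare}
(2K)^{-1}\Sigma_b\le\Sigma_{by}\le K\Sigma_b,\qquad K^{-1}\Sigma\le\Sigma_b\le Kb^{-a}\Sigma .
\end{equation}

\subsection{A linear equation for the long--memory operator}

On $[1,2]$ define
\[
g(y)=(y-1)^2(2-y)^2,\qquad h(y)=(yg(y))' .
\]
Both functions are Lipschitz and vanish at the endpoints.

\begin{proposition}\label{prop}
Let $\Phi\ge0$ be of trace class, $\Phi_y=y^{-\A/2}\Phi y^{-\A/2}$, $G=\int_1^2g(y)\Phi_y\,dy$ and $N=\int_1^2h(y)\Phi_y\,dy$. Then
\[
\A G+G\A=2N .
\]
If $\Phi$ is injective, so is $G$.
\end{proposition}

\begin{proof}
We have $y\Phi_y'=-(\A\Phi_y+\Phi_y\A)/2$, and $N=-\int_1^2yg(y)\Phi'_y\,dy$ by parts. If $\Phi$ is injective and $u\neq0$, then $\ip{\Phi_yu}{u}>0$ for every $y$, so $\ip{Gu}{u}>0$.
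\end{proof}

\subsection{Example 1. Fractionally integrated ARMA sequences of variable order}

In \cite{RM22} and \cite{OR24} these sequences have $\F_\omega=\Psi_\omega\Sigma_{2\sin(\omega/2)}\Psi_\omega^*$, where the ARMA transfer function $\Psi_\omega$, $\Sigma$ and $\A$ are diagonal in one basis. Suppose that $\Psi_\omega$ is Lipschitz with uniformly bounded inverse. Then Assumptions II and III hold, with $S_\omega$ Lipschitz.

If $\Psi_\omega$ is known, Theorems \ref{th2} and \ref{th3} also apply, with $L_\omega=\Psi_\omega$ and $h(y)=(2\tan(y/2)g(y))'$. The proofs are unchanged: this $h$ gives Proposition \ref{prop} for $\Phi_{2\sin(y/2)}$, and $\Sigma_{2\sin(y/2)}$ is comparable to $\Sigma_y$ by (\ref{scale}).

\subsection{Example 2. Memory varying along the curve}

Let $H=L^2[0,1]$ and let $\A$ be multiplication by a Lipschitz function $\alpha$, with $0<\min\alpha\le\max\alpha<a$ (compare \cite{CR14}). Let $\Sigma$ be the covariance operator of Brownian motion. For strictly monotone $\alpha$, the operator $\A$ has no eigenvectors and cannot commute with $\Sigma$.

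The inequality $B\Sigma B^*\le K\Sigma$ holds whenever $B$ has norm at most $K^{1/2}$ on the Cameron--Martin space $\Sigma^{1/2}\Ht$. Here that space is $\{f:f(0)=0,\ f'\in L^2\}$, on which multiplication by $\varphi$ has norm at most $\|\varphi\|_\infty+\|\varphi'\|_\infty$. Taking $\varphi=\alpha$ and $\varphi=y^{-\alpha/2}$ verifies Assumption III(i). Since $\lambda_j\asymp j^{-2}$, the rate (\ref{rT}) is $T^{-1}\log T$.

\section{Convergence of the weighted periodogram operator}\label{sec4}

\begin{theorem}\label{th1}
Let $\{X_t\}$ be ergodic. Let $U_\omega$ and $W_\omega$ be measurable operator--valued functions, with $U$ bounded. Assume either that $W$ is bounded, or that
\[
\tr\F_\omega\le C|\omega|^{-a},\qquad \|W_\omega\|\le C|\omega|^\beta,\qquad\beta>a-1 .
\]
Then
\[
J_T=\Big\|\int_{-\pi}^\pi U_\omega\big(p^{(T)}_\omega-\F_\omega\big)W_\omega\,d\omega\Big\|_1
\]
tends to zero in mean. If $U$ and $W$ are continuous at almost every frequency, then also $J_T\to0$ almost surely.
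\end{theorem}

The weight in \cite[Theorem 2]{RM22} has norm $O(|\omega|^\beta(1+|\log|\omega||))$, so it is covered for every $\beta>a-1$, including $\beta=0$. For $\beta\le a-1$ the limiting integral diverges already when $\F_\omega=|\omega|^{-a}$ and $W_\omega=|\omega|^\beta$ are scalar.

\begin{proof}
\emph{Bounded weights.} The trace--class operators form a separable Banach space. The ergodic theorem for integrable variables in such a space \cite[Section 4.2]{Kre85} gives
\[
\int_{-\pi}^\pi e^{in\omega}p_\omega\,d\omega=\frac1T\sum_{\substack{1\le s,t\le T\\ t-s=n}}X_t\otimes X_s\longrightarrow\R_n
\]
in trace norm, almost surely and in mean (compare \cite[Theorem 1.1]{DR22}). This settles the case of trigonometric polynomials $U,W$. It also shows that, almost surely, the measures $\tr p_\omega\,d\omega$ converge weakly to $\tr\F_\omega\,d\omega$.

For bounded $U,W$, let $U^n,W^n$ be their Fej\'er means and $J_T^n$ the corresponding error. The functions $\psi_n=\|U-U^n\|+\|W-W^n\|$ are uniformly bounded and tend to zero almost everywhere, and
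\[
J_T\le J_T^n+C\int_{-\pi}^\pi\psi_n(\omega)(\tr p_\omega+\tr\F_\omega)\,d\omega .
\]
Since $k_T*\tr\F\to\tr\F$ in $L^1$, we have $E\int\psi_n\tr p\to\int\psi_n\tr\F$. If $\psi_n$ is continuous almost everywhere, weak convergence gives $\int\psi_n\tr p\to\int\psi_n\tr\F$ almost surely. Letting $T\to\infty$ and then $n\to\infty$ proves both claims.

\emph{Unbounded weights.} Choose $\gamma\in(0,1-a)$ with $\gamma\ge-\beta$, and put
\[
I_{T,m}=\int_{|\omega|\le2^{-m}}|\omega|^{-\gamma}\tr p_\omega\,d\omega .
\]
By the bounded case, it suffices to show that $\limsup_TEI_{T,m}$ and, almost surely, $\limsup_TI_{T,m}$ tend to zero as $m\to\infty$.

From (\ref{fejer}), $E\|X_1+\dots+X_k\|^2=\int|D_k|^2\tr\F\le Ck^{1+a}$. Define
\[
Y_{t,j}=4^{-j}\max_{k\le2^j}\|X_{t+1}+\dots+X_{t+k}\|^2,\qquad Z_{t,m}=\sum_{j\ge m}2^{j\gamma}Y_{t,j}.
\]
Split each partial sum into dyadic blocks, at most one of each length, and bound the largest squared norm among blocks of a given length by the sum of all of them. This Rademacher--Menshov argument gives $EY_{t,j}\le C(j+1)^22^{j(a-1)}$. Hence $Z_{0,m}\to0$ in mean and almost surely.

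Let $2^l\le T<2^{l+1}$ with $l\ge m$, and let $n=2^j\le T$. We have $|D_n(\omega)|\ge n/2$ for $|\omega|\le1/n$, so Parseval's identity gives
\[
\int_{|\omega|\le2^{-j}}\tr p_\omega\,d\omega
\le\frac4T\sum_{t\in\mathbb{Z}}\Big\|\frac1n\sum_{s\in(t,t+n]\cap[1,T]}X_s\Big\|^2
\le\frac{16}T\sum_{|t|\le T}Y_{t,j}.
\]
For $|\omega|\le2^{-l-1}$, summation by parts gives $\tr p_\omega\le C2^lY_{0,l+1}$. Adding this central interval to the shells $2^{-j-1}<|\omega|\le2^{-j}$, $m\le j\le l$, we obtain
\[
I_{T,m}\le\frac CT\sum_{|t|\le T}Z_{t,m}+CZ_{0,l+1}.
\]
By stationarity and Birkhoff's theorem, both upper limits are at most $CEZ_{0,m}$.
\end{proof}

Rates require a bound that follows the size of the process in each direction. From now on, $b=1$ under Assumption I, and $1/T\le b\le1$ under Assumption II. Unless stated otherwise, constants depend only on $a$, $K$ and $\kappa$. For $w\in\{g,h\}$, put
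\[
|u|=\|\Sigma_b^{1/2}u\|,\qquad q_\omega=V_\omega p_\omega V_\omega^*,\qquad
\xi_w=\int_1^2w(y)\,V_{by}(p_{by}-\F_{by})V_{by}^*\,dy .
\]

\begin{lemma}\label{moment}
Under Assumption I or II, together with Assumptions III and IV,
\[
Eq_{by}\le C\Sigma_b\quad(1\le y\le2),\qquad E|\ip{\xi_wu}{v}|^2\le\frac{C|u|^2|v|^2}{Tb}\quad(u,v\in\Ht).
\]
\end{lemma}

\begin{proof}
Let $\varpi(x)=\max(1,(b/|x|)^a)$. By Assumption III and (\ref{scale}),
\begin{equation}\label{env}
\F_x\le C\varpi(x)\Sigma_b,\qquad\int_{|x|\le2b}\varpi(x)\,dx\le Cb .
\end{equation}
Negative $x$ are included because $\Sigma_b$ is real. If $|x|\ge b/2$, then $\varpi(x)\le2$. If $|x|<b/2$ and $y\in[1,2]$, then $|D_T(by-x)|\le C/b$. Thus (\ref{fejer}) gives $Ep_{by}\le C(1+(Tb)^{-1})\Sigma_b$, and Assumption III(ii) yields the first claim.

For the second, let $|u|=|v|=1$, $u_y=V_{by}^*u$ and $v_y=V^*_{by}v$. In the norm $|\cdot|$, these functions of $y$ are bounded and Lipschitz with constant $C$.

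\emph{Bias.} Put $\phi(\omega,x)=w(\omega/b)\ip{\F_xu_{\omega/b}}{v_{\omega/b}}$ for $\omega\in[b,2b]$, and $\phi(\omega,x)=0$ otherwise. Then
\[
E\ip{\xi_wu}{v}=\frac1b\iint k_T(\omega-x)\,[\phi(\omega,x)-\phi(x,x)]\,d\omega\,dx .
\]
With distances taken on the circle, the bracket has modulus at most
\[
C\varpi(x)\min(1,|\omega-x|/b)\le C\varpi(x)(|\omega-x|/b)^{1/2}.
\]
Also $\int k_T(z)|z|^{1/2}dz\le CT^{-1/2}$. On $|x|\le2b$, integrate first in $\omega$ and use (\ref{env}). On $|x|>2b$, we have $\varpi=1$ and the bracket vanishes unless $\omega\in[b,2b]$; there, integrate first in $x$. Each part contributes at most $C(Tb)^{-1/2}$.

\emph{Variance.} The random part of $\ip{\xi_wu}{v}$ is $\int_1^2Y(y)\overline{Y'(y)}\,dy$, where
\[
Y(y)=\ip{\widetilde X_{by}}{v_y},\qquad Y'(y)=w(y)\ip{\widetilde X_{by}}{u_y}.
\]
Both processes are mean--square continuous. Let $C_Y,C_{Y'}$ be their covariance operators on $L^2[1,2]$. Assumption IV applied to Riemann sums, followed by Fatou's lemma, bounds the variance by
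\[
\kappa\tr(C_YC_{Y'})\le\kappa\|C_Y\|\tr C_{Y'} .
\]
The first claim gives $\tr C_{Y'}\le C$. For $\varphi$ of norm one in $L^2[1,2]$, put
\[
f(x)=\int_1^2\overline{\varphi(y)}\,D_T(x-by)\,v_y\,dy .
\]
The spectral representation of the $\R_t$ gives
\[
E\Big|\int_1^2\varphi(y)Y(y)\,dy\Big|^2=\frac1{2\pi T}\int_{-\pi}^\pi\ip{\F_xf(x)}{f(x)}\,dx\le\frac CT\int_{-\pi}^\pi\varpi(x)|f(x)|^2dx .
\]
The function $f$ consists of $T$ terms of the Fourier series of $2\pi b^{-1}\overline{\varphi(x/b)}\,v_{x/b}1_{[b,2b]}(x)$. Bessel's inequality therefore gives $\int|f|^2\le C/b$. Moreover, $|f(x)|\le C/b$ for $|x|<b/2$. By (\ref{env}), $\int\varpi|f|^2\le C/b$. Hence $\|C_Y\|\le C/(Tb)$.
\end{proof}

\section{Nonparametric estimation in the spectral domain}\label{sec5}

Both estimators use the data only through
\[
G_T=\int_1^2g(y)q_{by}\,dy,\qquad N_T=\int_1^2h(y)q_{by}\,dy .
\]
The residual in the empirical Lyapunov equation is the self--adjoint operator
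\[
\Xi=N_T-\tfrac12(\A G_T+G_T\A).
\]
We call a family $\{\A_\theta,\ \theta\in\Theta\}$ \emph{admissible} if $\Theta$ is a compact metric space, $0\le\A_\theta\le I$, the map $\theta\mapsto\A_\theta$ is injective and strongly continuous, and $\A=\A_{\theta_0}$ for some $\theta_0\in\Theta$.

\subsection{Strong consistency}

Suppose that Assumption I holds. Let $\mathcal{C}$ be any subset of $\{B:0\le B\le I\}$ containing $\A$, possibly the whole set. Consider the contrast
\[
Q_T(B)=\tr(BG_TB)-2\tr(BN_T),
\]
and choose $\widehat\A_T\in\mathcal{C}$ with
\begin{equation}\label{est}
Q_T(\widehat\A_T)\le\inf_{\mathcal{C}}Q_T+\delta_T,\qquad\delta_T=T^{-1}\tr G_T .
\end{equation}
A measurable choice exists. The contrast is continuous on $\mathcal{C}$ in the strong operator topology, which is separable and metrizable there, so we may take the first member of a dense sequence that satisfies (\ref{est}). (If $\delta_T=0$, then $Q_T\equiv0$.) When $\mathcal{C}$ is an admissible family, define $\widehat\theta_T$ by $\widehat\A_T=\A_{\widehat\theta_T}$.

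\begin{remark}\label{remcontrast}
The estimator in \cite{RM22} minimizes the largest diagonal entry of a contrast operator, and this criterion can miss part of the parameter. Take $H=\mathbb{R}^2$ with its standard basis, $\A_\theta=\operatorname{diag}(\theta_1,\theta_2)$ and $\mathcal{M}_\omega=\operatorname{diag}(m_1,m_2)$. The $k$th entry of the limiting contrast is $m_k$ times a function of $\theta_k$ alone. These functions are positive if the constant factor of the weight is large. For large $m_1/m_2$, the maximum then does not depend on $\theta_2$.
\end{remark}

\begin{theorem}\label{th2}
Let $\{X_t\}$ be ergodic and satisfy Assumption I. Then $\widehat\A_Tu\to\A u$ in probability for every $u\in\Ht$. For an admissible family, $\widehat\theta_T\to\theta_0$ in probability. If $L_\omega$ is continuous almost everywhere, both convergences hold almost surely.
\end{theorem}

\begin{proof}
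Let $\Delta=\widehat\A_T-\A$, so that $\|\Delta\|\le1$, and let $G=\int_1^2g(y)\Sigma_y\,dy$. Proposition \ref{prop} with $\Phi=\Sigma$ gives
\begin{equation}\label{resid}
G_T=G+\xi_g,\qquad\Xi=\xi_h-\tfrac12(\A\xi_g+\xi_g\A).
\end{equation}
Expanding the contrast, $Q_T(\widehat\A_T)-Q_T(\A)=\tr(\Delta G_T\Delta)-2\tr(\Delta\Xi)$. Hence
\begin{equation}\label{basic}
\tr(\Delta G\Delta)\le2\tr(\Delta\Xi)-\tr(\Delta^2\xi_g)+\delta_T .
\end{equation}
The right--hand side is at most $2\|\xi_h\|_1+3\|\xi_g\|_1+\delta_T$, which tends to zero in the required sense by Theorem \ref{th1}. Thus $\|\Delta G^{1/2}\|_2\to0$. Since $G$ is injective, $G^{1/2}$ has dense range, and $\|\Delta\|\le1$ gives $\Delta u\to0$ for every $u$. Finally, a continuous injection of a compact metric space into a metric space has a continuous inverse on its image, so $\widehat\theta_T\to\theta_0$.
\end{proof}

\subsection{The minimax rate}

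We use the loss $\|(B-\A)\Sigma^{1/2}\|_2^2$. Under Assumptions I and III we have $c\Sigma\le\R_0\le C\Sigma$, so for fixed $B$ this loss is comparable to $E\|(B-\A)X_0\|^2$. The quantity $r_T$ in (\ref{rT}) tends to zero for every $\Sigma$. It has order $1/T$ exactly when $\sum_jj\lambda_j<\infty$. If $\lambda_j\asymp j^{-r}$, it has order $T^{-1}\log T$ for $r=2$, and $T^{1-r}$ for $1<r<2$.

\begin{theorem}\label{th3}
Suppose that Assumptions I, III and IV hold.
\begin{itemize}
\item[(i)] For every class $\mathcal{C}$ as above and every $T\ge1$,
\[
E\|(\widehat\A_T-\A)\Sigma^{1/2}\|_2^2\le C\sum_j\lambda_j\min(1,j/T),
\]
where $C$ depends only on $a$, $K$ and $\kappa$.
\item[(ii)] Let $\mathcal{C}$ be admissible, with $\Theta\subset\mathbb{R}^p$. Suppose that
\[
\Big\|\A_\theta-\A_{\theta_0}-\sum_{k=1}^p(\theta-\theta_0)_kB_k\Big\|=O(\|\theta-\theta_0\|^2)
\]
for linearly independent bounded self--adjoint $B_1,\dots,B_p$. Then $\widehat\theta_T-\theta_0=O_P(T^{-1/2})$.
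\end{itemize}
\end{theorem}

\begin{proof}
Let $\xi$ be either $\xi_g$ or $\Xi$, and let $P$ be the projection onto the closed span of $\{e_j,\ j>T\}$. We first check that
\begin{equation}\label{two}
E|\ip{\xi u}{v}|^2\le C|u|^2|v|^2/T,\qquad E\|P\xi P\|_1\le Cr_T .
\end{equation}
The first bound follows from Lemma \ref{moment}, (\ref{resid}) and $|\A v|\le C|v|$. For the second, let $B\in\{I,\A\}$. Since $q_y\ge0$, the Cauchy--Schwarz inequality and Lemma \ref{moment} give
\[
E\|PBq_yP\|_1\le\big(E\tr(PBq_yBP)\;E\tr(Pq_yP)\big)^{1/2}\le C\tr(P\Sigma P)\le Cr_T .
\]
The same bound holds with $\Sigma_y$ in place of $q_y$. Integration in $y$ proves (\ref{two}).

Write $\xi_{ij}=\ip{\xi e_j}{e_i}$, and define $Z(\xi)\ge0$ by
\[
Z(\xi)^2=\sum_j\ \sum_{i\le\min(j,T)}\frac{|\xi_{ij}|^2}{\lambda_i}.
\]
By (\ref{two}), $EZ(\xi)^2\le C\sum_j\lambda_j\min(j,T)/T=Cr_T$. Now let $B$ be any self--adjoint operator with $\|B\|\le1$. The entries of $B$ and $\xi$ have symmetric moduli, and $\|B\Sigma^{1/2}\|_2^2=\sum_{i,j}\lambda_i|B_{ij}|^2$. Therefore
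\begin{equation}\label{dual}
|\tr(B\xi)|\le2\sum_j\sum_{i\le\min(j,T)}|B_{ij}||\xi_{ij}|+\|P\xi P\|_1
\le2\|B\Sigma^{1/2}\|_2Z(\xi)+\|P\xi P\|_1 .
\end{equation}
This holds simultaneously for all such $B$.

(i) Put $x=\|\Delta\Sigma^{1/2}\|_2$. Both $\Delta$ and $\Delta^2$ are self--adjoint contractions, and $\|\Delta^2\Sigma^{1/2}\|_2\le x$. So (\ref{dual}) controls both random traces in (\ref{basic}). Since $G\ge c\Sigma$ by (\ref{compare}),
\[
cx^2\le x\,[4Z(\Xi)+2Z(\xi_g)]+2\|P\Xi P\|_1+\|P\xi_gP\|_1+\delta_T .
\]
It follows that
\[
x^2\le C\big[Z(\Xi)^2+Z(\xi_g)^2+\|P\Xi P\|_1+\|P\xi_gP\|_1+\delta_T\big].
\]
Take expectations and use $E\delta_T\le C\tr\Sigma/T\le Cr_T$.

(ii) Here constants may depend on $\Sigma$ and on the family. The loss is continuous in $\theta$ and vanishes only at $\theta_0$, so (i) shows that $t=\|\widehat\theta_T-\theta_0\|=o_P(1)$. Taking the supremum over $B$ in (\ref{dual}) gives $\|\Xi\|_1+\|\xi_g\|_1=o_P(1)$. By (\ref{two}) and Minkowski's inequality,
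\[
\big(E|\tr(B_k\Xi)|^2\big)^{1/2}\le CT^{-1/2}\sum_j|e_j|\,|B_ke_j|\le CT^{-1/2}\|B_k\|\tr\Sigma .
\]
The operators $B_k\Sigma^{1/2}$ are linearly independent, so $x\ge ct$ when $t$ is small. With probability tending to one, (\ref{basic}) therefore gives
\[
ct^2\le t\,O_P(T^{-1/2})+t^2o_P(1)+O_P(T^{-1}),
\]
which proves (ii).
\end{proof}

For the converse, fix $\Sigma$. Let $\mathfrak{A}$ be the set of real operators $0\le\A\le aI$ that satisfy Assumption III(i) with $K=1$. Let $P_\A$ be the law of $(X_1,\dots,X_T)$ for the Gaussian sequence with $\F_\omega=\Sigma_{|\omega|}$. Theorem \ref{th3}(i) holds uniformly over these laws.

\begin{theorem}\label{th4}
There is $c>0$, depending only on $a$, such that for every $\Sigma$, every $T\ge1$ and every estimator $\widehat B$,
\[
\sup_{\A\in\mathfrak{A}}E_\A\|(\widehat B-\A)\Sigma^{1/2}\|_2^2\ge c\sum_j\lambda_j\min(1,j/T).
\]
If $\dim H=\infty$, then also $\sup_{\A\in\mathfrak{A}}P_\A(\|\widehat B-\A\|\ge a/8)=1$.
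\end{theorem}

The last statement shows that uniform consistency in the unweighted operator norm is impossible.

\begin{proof}
\emph{A submodel.} Let $a_0=a/4$, fix a finite $n\le\dim H$, and let $H_n$ be the span of $e_1,\dots,e_n$. For a real symmetric $D$ on $H_n$, put $D^\circ=\Sigma^{-1/2}D\Sigma^{1/2}$, and extend both by zero. Suppose that $\|D^\circ\|\le a_0$, and set $\A=a_0I+D$ and $\A^\circ=a_0I+D^\circ$.

Since $D$ is symmetric and similar to $D^\circ$, we have $\|D\|\le a_0$, so $0\le\A\le aI$. Moreover,
\[
\A\Sigma^{1/2}=\Sigma^{1/2}\A^\circ,\qquad\|\A^\circ\|\le2a_0,\qquad
\|y^{-\A^\circ/2}\|^2\le y^{-a_0}e^{a_0|\log y|}=\max(1,y^{-2a_0}).
\]
Hence $\A\in\mathfrak{A}$.

The coordinates of $X_t$ outside $H_n$ are independent of those inside, and their law does not involve $D$. After multiplication by $\Sigma^{-1/2}$, the coordinates in $H_n$ have spectral density $f_D(\omega)=|\omega|^{-\A^\circ/2}(|\omega|^{-\A^\circ/2})^*$. The last display, with $y=1/|\omega|$, shows that $f_D\ge I/2$. The covariance matrix $\mathbf{C}_D$ of their $T$ observations thus satisfies $\mathbf{C}_D\ge I$. For two such operators $D_1,D_2$, Duhamel's formula gives
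\[
\|f_{D_1}(\omega)-f_{D_2}(\omega)\|_2\le\|D_1^\circ-D_2^\circ\|_2\,\big|\log|\omega|\big|\,e^{2a_0|\log|\omega||}.
\]
This is square integrable because $4a_0<1$. The sum of the two Kullback--Leibler divergences between centred Gaussian laws with covariances $\mathbf{C}_1,\mathbf{C}_2$ equals $\frac12\tr[\mathbf{C}_1^{-1}(\mathbf{C}_1-\mathbf{C}_2)\mathbf{C}_2^{-1}(\mathbf{C}_1-\mathbf{C}_2)]$. With Parseval's identity, we obtain
\begin{equation}\label{KL}
\mathrm{KL}\le\|\mathbf{C}_{D_1}-\mathbf{C}_{D_2}\|_2^2\le2\pi T\int_{-\pi}^\pi\|f_{D_1}-f_{D_2}\|_2^2\,d\omega\le CT\|D_1^\circ-D_2^\circ\|_2^2 .
\end{equation}

\emph{The hypotheses.} Cut $\{1,\dots,n\}$ into consecutive blocks of length $T$, the last possibly shorter. Let $\mathcal{J}$ be the set of pairs $i\le j$ lying in a common block. Let $\delta=c_1T^{-1/2}$. For $\sigma\in\{-1,1\}^{\mathcal{J}}$, define the block diagonal symmetric matrix $D_\sigma$ by
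\[
(D_\sigma)_{ij}=(D_\sigma)_{ji}=\delta\sigma_{ij}(\lambda_j/\lambda_i)^{1/2},\qquad(i,j)\in\mathcal{J}.
\]
All entries of $D_\sigma^\circ$ have modulus at most $\delta$.

An $m\times m$ matrix with independent centred entries bounded by one has expected norm at most $C\sqrt m$ \cite[Theorem 4.4.5]{Ver18}. Apply this to the two triangular parts of a block of $D^\circ_\sigma$, with uniform random signs. For small $c_1=c_1(a)$, Markov's inequality shows that at least three quarters of the sign patterns of each block give norm at most $a_0$. The set $\mathcal{G}=\{\sigma:\|D_\sigma^\circ\|\le a_0\}$ is a product over blocks. So, for each $(i,j)\in\mathcal{J}$, at least half of its members stay in $\mathcal{G}$ when $\sigma_{ij}$ is flipped.

Consider such a pair of members. By (\ref{KL}) and Pinsker's inequality, their laws are at total variation distance at most $1/2$ if $c_1$ is small. Their values of $\ip{\A e_i}{e_j}$ differ by $2\delta(\lambda_j/\lambda_i)^{1/2}$. The two expectations of $\lambda_i|\ip{(\widehat B-\A)e_i}{e_j}|^2$ therefore add up to at least $\delta^2\lambda_j$. The loss dominates the sum of these terms over $\mathcal{J}$. Hence the risk, averaged over $\mathcal{G}$, is at least
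\[
\frac{\delta^2}4\sum_{(i,j)\in\mathcal{J}}\lambda_j=\frac{c_1^2}{4T}\sum_{j\le n}\nu_j\lambda_j,
\]
where $\nu_j\in\{1,\dots,T\}$ is the position of $j$ in its block.

For every $m$ we have $\sum_{j\le m}\nu_j\ge\frac14\sum_{j\le m}\min(j,T)$. This is clear for $m\le T$, and for $m>T$ the left side is at least $\lfloor m/T\rfloor T^2/2\ge mT/4$. Since $(\lambda_j)$ is nonincreasing, Abel summation gives $\sum_{j\le n}\nu_j\lambda_j\ge\frac14\sum_{j\le n}\min(j,T)\lambda_j$. Letting $n$ increase to $\dim H$ proves the first claim.

\emph{Operator norm.} Take $D=a_0e_k\otimes e_k$, $k=1,\dots,n$. These operators are at mutual distance $a/4$, and by (\ref{KL}) their divergences are at most $CT$. By Fano's inequality, one of the $n$ error probabilities is at least $1-(CT+\log2)/\log n$. Let $n\to\infty$.
\end{proof}

\subsection{Unknown slowly varying factor}

Under Assumption II we move the band $[b,2b]$ towards the origin and solve a regularized equation. For $\tau>0$, define
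\[
\widetilde\A_T=\Lambda_{G_T+\tau I}(N_T).
\]
In an eigenbasis of $G_T$, with eigenvalues $\gamma_i$, its entries are $2(N_T)_{ij}/(\gamma_i+\gamma_j+2\tau)$. Put
\[
\varepsilon(b)=\int_1^2\|S_{by}-S_b\|\,dy,\qquad d(b,\tau)=\tr\big[\Sigma_b(\Sigma_b+\tau I)^{-1}\big].
\]
For an admissible family, fix any orthonormal basis $(u_k)$ of $H$ and let $\widetilde\theta_T$ be a measurable minimizer of $\sum_k2^{-k}\|(\A_\theta-\widetilde\A_T)u_k\|$.

\begin{theorem}\label{th5}
Suppose that Assumptions II, III and IV hold, $1/T\le b\le1$ and $\tau>0$. There is a random variable $\rho\ge0$ with
\[
E\rho^2\le C\Big(\varepsilon(b)^2+\frac{d(b,\tau)^2}{Tb}\Big)
\]
such that, on the event $\{\rho\le1\}$, we have $\widetilde\A_T\le\A+\rho I$ and
\begin{equation}\label{local}
\|(\widetilde\A_T-\A)u\|\le\rho\|u\|+C\ip{\tau(\Sigma+\tau I)^{-1}u}{u}^{1/2}\quad\text{for all }u\in\Ht .
\end{equation}
In particular:
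\begin{itemize}
\item[(i)] Let $b=\tau=T^{-1/8}$. Then, in probability, $\widetilde\A_Tu\to\A u$ for every $u$, the top of the spectrum of $\widetilde\A_T$ tends to $\|\A\|$, and $\widetilde\theta_T\to\theta_0$ for every admissible family.
\item[(ii)] Let $\varepsilon(b)=O(b^s)$ with $s>0$, and take $b=T^{-1/(2s+1)}$ and $\tau=1/T$. If the $\lambda_j$ decay at least geometrically, then
\[
\|(\widetilde\A_T-\A)\Sigma^{1/2}\|=O_P\big(T^{-s/(2s+1)}\log T\big).
\]
If $\dim H<\infty$, then $\|\widetilde\A_T-\A\|=O_P(T^{-s/(2s+1)})$.
\end{itemize}
\end{theorem}

\begin{proof}
Freeze the slowly varying factor at $b$ by setting
\[
\Phi_y=(by)^{-\A/2}\Sigma^{1/2}S_b\Sigma^{1/2}(by)^{-\A/2},\qquad
\eta_w=\int_1^2w(y)(\F_{by}-\Phi_y)\,dy,\qquad\chi_w=\xi_w+\eta_w .
\]
Let $G=\int_1^2g(y)\Phi_y\,dy$. By (\ref{compare}), $G\ge c_0\Sigma_b$ for some $c_0\in(0,1]$. Proposition \ref{prop} gives
\[
G_T=G+\chi_g,\qquad\Xi=\chi_h-\tfrac12(\A\chi_g+\chi_g\A).
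\]
By (\ref{scale}) and (\ref{compare}), $|\A v|\le C|v|$ and $|\ip{\eta_wu}{v}|\le C\varepsilon(b)|u||v|$. Put $\Gamma_0=\Sigma_b+\tau I$. For $B\in\{I,\A\}$ we then have
\[
\|\Gamma_0^{-1/2}B\eta_w\Gamma_0^{-1/2}\|\le C\varepsilon(b),\qquad
E\|\Gamma_0^{-1/2}B\xi_w\Gamma_0^{-1/2}\|_2^2\le\frac{Cd(b,\tau)^2}{Tb}.
\]
The second bound is Lemma \ref{moment} summed over all matrix entries, because $\sum_j|\Gamma_0^{-1/2}e_j|^2=d(b,\tau)$. Consequently,
\[
\rho=\frac2{c_0}\max\Big(\|\Gamma_0^{-1/2}\chi_g\Gamma_0^{-1/2}\|,\ \|\Gamma_0^{-1/2}\Xi\,\Gamma_0^{-1/2}\|\Big)
\]
satisfies the stated moment bound.

Let $\rho\le1$ and $\Gamma=G_T+\tau I$. Then $\Gamma\ge(c_0/2)\Gamma_0$, and hence $-\rho\Gamma\le\Xi\le\rho\Gamma$. Since $\A\Gamma+\Gamma\A=2(N_T-\Xi+\tau\A)$, Lemma \ref{lyap} gives
\[
\widetilde\A_T-\A=\Lambda_\Gamma(\Xi)-R,\qquad R=\tau\Lambda_\Gamma(\A).
\]
As $\Lambda_\Gamma$ preserves order, $\|\Lambda_\Gamma(\Xi)\|\le\rho$ and $0\le R\le\tau\Gamma^{-1}\le I$. This proves $\widetilde\A_T\le\A+\rho I$. By (\ref{compare}), $\Gamma\ge c(\Sigma+\tau I)$, so
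\[
\|Ru\|^2\le\ip{Ru}{u}\le C\ip{\tau(\Sigma+\tau I)^{-1}u}{u},
\]
which proves (\ref{local}).

For the consequences, (\ref{compare}) and the min--max principle give
\begin{equation}\label{dim}
d(b,\tau)\le\sum_j\min\big(1,Kb^{-a}\lambda_j/\tau\big).
\end{equation}
In (i), this yields $d(b,\tau)^2/(Tb)=O(T^{-3/8})$, while $\varepsilon(b)\to0$ by dominated convergence. Thus $\rho=o_P(1)$. The last term of (\ref{local}) is at most $C\|u\|$, and tends to zero because $\Sigma$ is injective. The upper bound $\widetilde\A_T\le\A+\rho I$ and the convergence of each $\ip{\widetilde\A_Tu}{u}$ give the claim on the spectrum. Also,
\[
\sum_k2^{-k}\|(\A_{\widetilde\theta_T}-\A)u_k\|\le2\sum_k2^{-k}\|(\widetilde\A_T-\A)u_k\|=o_P(1),
\]
so $\widetilde\theta_T\to\theta_0$ as in Theorem \ref{th2}.

In (ii), (\ref{dim}) is $O(\log T)$ under geometric decay. Apply (\ref{local}) to $u=\Sigma^{1/2}v$, for which its last term is at most $C\tau^{1/2}\|v\|$. In finite dimension, (\ref{dim}) is bounded and $\Sigma$ is invertible.
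\end{proof}

\section{Final comments}\label{sec6}

By Remark \ref{remsource}, Theorems \ref{th1}, \ref{th2} and \ref{th5} all apply to the model of \cite[Theorem 2]{RM22}. For a continuous parametrization, Theorem \ref{th2} gives a consistent estimator of $\theta_0$ without Gaussianity, and Theorem \ref{th5} gives one without knowledge of $\mathcal{M}_\omega$. Theorems \ref{th3} and \ref{th4} measure the cost of dropping the parametric family: the risk keeps the order $1/T$ if and only if $\sum_jj\lambda_j<\infty$.

The minimax rate has been determined only for a known short--memory filter. Under Assumption II, the exponent $s/(2s+1)$ in Theorem \ref{th5}(ii) is the optimal one for scalar Gaussian sequences \cite{GRS97}. We have not shown that the logarithm there is necessary, and we have no matching lower bound when the $\lambda_j$ decay polynomially. Limit distributions of the estimators are also left open.

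\begin{thebibliography}{99}\small

\bibitem{ABDW22} P. Abry, B. C. Boniece, G. Didier and H. Wendt. Wavelet eigenvalue regression in high dimensions. arXiv:2108.03770.

\bibitem{AD18} P. Abry and G. Didier. Wavelet eigenvalue regression for $n$-variate operator fractional Brownian motion. arXiv:1708.03359.

\bibitem{ADL19} P. Abry, G. Didier and H. Li. Two-step wavelet-based estimation for mixed Gaussian fractional processes. arXiv:1607.05167.

\bibitem{Bha97} R. Bhatia (1997). \emph{Matrix Analysis}. Springer.

\bibitem{CR14} V. Characiejus and A. Ra\v{c}kauskas (2014). Operator self-similar processes and functional central limit theorems. \emph{Stochastic Process. Appl.} 124, 2605--2627.

\bibitem{Duker18} M.-C. D\"uker (2018). Limit theorems for Hilbert space-valued linear processes under long range dependence. \emph{Stochastic Process. Appl.} 128, 1439--1465.

\bibitem{DZ25} M.-C. D\"uker and P. Zoubouloglou. Scaling limits for sample autocovariance operators of Hilbert space-valued linear processes. arXiv:2506.17168.

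\bibitem{DR22} A. Durand and F. Roueff. Hilbert space-valued fractionally integrated autoregressive moving average processes with long memory operators. arXiv:2010.04399.

\bibitem{FL15} P. G. M. Forbes and S. Lauritzen (2015). Linear estimating equations for exponential families with application to Gaussian linear concentration models. \emph{Linear Algebra Appl.} 473, 261--283.

\bibitem{GRS97} L. Giraitis, P. M. Robinson and A. Samarov (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. \emph{J. Time Ser. Anal.} 18, 49--60.

\bibitem{Han73} E. J. Hannan (1973). The asymptotic theory of linear time-series models. \emph{J. Appl. Probab.} 10, 130--145.

\bibitem{Hel67} C. W. Helstrom (1967). Minimum mean-squared error of estimates in quantum statistics. \emph{Phys. Lett. A} 25, 101--102.

\bibitem{Hyv05} A. Hyv\"arinen (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 695--709.

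\bibitem{Kre85} U. Krengel (1985). \emph{Ergodic Theorems}. De Gruyter.

\bibitem{LRS20} D. Li, P. M. Robinson and H. L. Shang (2020). Long-range dependent curve time series. \emph{J. Amer. Statist. Assoc.} 115, 957--971.

\bibitem{OR24} D. P. Ovalle--Mu\~noz and M. D. Ruiz--Medina (2024). LRD spectral analysis of multifractional functional time series on manifolds. \emph{TEST}, doi:10.1007/s11749-023-00913-7.

\bibitem{RM22} M. D. Ruiz--Medina. Spectral analysis of long range dependence in functional time series. arXiv:1912.07086 (whose numbering we use). Published as: Spectral analysis of multifractional LRD functional time series. \emph{Fract. Calc. Appl. Anal.} 25 (2022), 1426--1458.

\bibitem{RC24} M. D. Ruiz--Medina and R. M. Crujeiras. Testing LRD in the spectral domain for functional time series in manifolds. arXiv:2411.07731.

\bibitem{SS22} W.-K. Seo and H. L. Shang. Fractionally integrated curve time series with cointegration. arXiv:2212.04071.

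\bibitem{Tsy09} A. B. Tsybakov (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem{Ver18} R. Vershynin (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\end{thebibliography}
\end{document}
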